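# Identification of thermal inversion and of an unknown moving pollution source from four ground sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a few ground sensors can calibrate an advection–diffusion model of pollution from a moving vehicle when neither the atmosphere nor the vehicle is known. We prove that four suitably placed sensors determine the whole vertical advection profile, the height of the reflecting lid, the horizontal wind and diffusivity, the emission rate, and the route along which the vehicle emits. The profile is any bounded function that vanishes in some layer near the ground. The route is any Lipschitz curve, and the rate is any nonnegative measure satisfying a mild start-up condition. An arbitrarily short record suffices to determine the atmosphere. We also prove that three sensors are not enough, wherever they are placed: a small motion of the vehicle can exactly compensate for a wrong atmosphere. In a vertical cross-section, three sensors suffice, while two sensors enclosing the route do not.

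## 1. Introduction

Thermal inversion keeps vehicle exhaust close to the ground. A quantitative simulation of this effect requires the vertical structure of the atmosphere and the history of the emissions. A typical field campaign measures neither. It provides concentration records at a few ground-level points.

Sikora et al. [1] simulate snowmobile pollution on Spitsbergen with a Collocation-based Robust Variational Physics Informed Neural Network. They represent the inversion by a vertical velocity that vanishes near the ground. Their comparison with sensor data is qualitative, and they leave the fitting of the model to measurements as future work. Their guiding requirement is that the loss should reflect the true error. For a fit to data, the minimal form of this requirement is that *zero misfit should imply the correct model*. We determine how many sensors are needed for this when the vehicle is not tracked.

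For a known medium, fixed sources have been identified from sparse data in [2–5]. Moving sources have been studied in one dimension [6], with boundary observations [7], and with a known emission profile covering the sensors [8]. For acoustic waves, trajectory and intensity are recovered from four receivers in [9]. Unknown coefficients have been recovered from passive measurements in [10–12], where the unknown excitation is an initial state. The closest of these works is [10], which treats a one-dimensional convection coefficient. A moving vehicle keeps forcing the equation through several unknown functions of time, so the records are no longer a free evolution from which a spectrum can be read. We are not aware of a published result that identifies both a moving source and a coefficient function of a diffusion equation from finitely many sensors.

Our argument compares echoes. A change of the atmosphere at height $y_0$ reaches a sensor at distance $r$ along a reflected path, which is longer than the direct one by
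$$\Delta(r)=\sqrt{r^2+4y_0^2}-r .$$
At Laplace frequency $\kappa^2$, the relative size of the echo is about $e^{-\kappa\Delta(r)}$. Since $\Delta$ decreases, a remote sensor receives the relatively strongest echo. The near sensors confine any compensating change of the source to the size of their own echoes, and this is too small to hide the remote one.

We use Simon's local inverse spectral theorem [13], with the proof of Bennewitz [14]. Eliminating an unknown input by comparing channels is familiar from blind signal processing [15]. Our reduction to a heat equation in the distance variable is a variant of the heat–wave transmutation [16].

Section 2 formulates the model and the results. Section 3 analyzes the ground-level kernel, and Section 4 contains the two main estimates. Uniqueness is proved in Section 5 and non-uniqueness in Section 6. We conclude in Section 7.

## 2. Inverse problem for the pollution propagation from snowmobiles

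### 2.1. Model and measurements

Let $x\in\mathbb R^n$ be the horizontal position and $y\in(0,H)$ the height, where $0<H\le\infty$. The physical case is $n=2$, and the cross-section of [1] is $n=1$. The concentration solves
$$
\begin{gathered}
\partial_tu+b\cdot\nabla_xu+v(y)\,\partial_yu-K_x\Delta_xu-\partial_y^2u=0,\qquad u|_{t=0}=0,\\
-\partial_yu|_{y=0}=q(dt)\,\delta_{\gamma(t)}(x),\qquad \partial_yu|_{y=H}=0\ \text{ if }H<\infty .
\end{gathered}\tag{1}
$$
The vertical diffusivity is set to one, which fixes the unit of height. In contrast to [1], the exhaust is a point on the ground and the domain is horizontally unbounded.

An *atmosphere* is $\mathfrak a=(K_x,b,H,v)$, where $K_x>0$, $b\in\mathbb R^n$, and $v\in L^\infty(0,H)$ is real and vanishes on some interval $(0,y_1)$. The thickness $y_1>0$ is not known.

A *source* consists of a Lipschitz route $\gamma:[0,T]\to\mathbb R^n$ and a finite nonnegative measure $q$ on $[0,T)$ such that
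$$\lim_{t\to0^+}t\log q([0,t])=0. \tag{2}$$
Time zero is the start of the engine, which is when the readings become positive. Condition (2) holds for an initial puff, and for any rate bounded below near zero by a power of $t$. Afterwards the emission may be interrupted arbitrarily.

Put $\varpi(y)=\exp(-\int_0^yv)$. The operator $-\partial_y^2+v\partial_y$ is nonnegative and self-adjoint in $L^2(\varpi\,dy)$, with form $\int\varpi|\varphi'|^2$. Let $\theta(\tau)$ be its heat kernel at $(0,0)$, which is positive and nonincreasing. Here and below $\tau=t-s$. By separation of variables, a ground sensor at $x_j$ reads
$$
m_j(t)=\int_{[0,t)}(4\pi K_x\tau)^{-n/2}\exp\Big(-\frac{|x_j-\gamma(s)-b\tau|^2}{4K_x\tau}\Big)\theta(\tau)\,dq(s). \tag{3}
$$

### 2.2. Main results

**Theorem 1.** *Let $x_1,\dots,x_{n+1}$ be the vertices of an open simplex $D$. Consider triples $(\mathfrak a,\gamma,q)$ and $(\tilde{\mathfrak a},\tilde\gamma,\tilde q)$ with routes in $D$, and one more sensor $x_0$ with*
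$$|x_0-\gamma(0)|>\max_{j\ge1}|x_j-\gamma(0)| .$$
*If $m_j=\tilde m_j$ on $(0,T)$ for $j=0,\dots,n+1$, then*
$$\mathfrak a=\tilde{\mathfrak a},\qquad q=\tilde q,\qquad\gamma=\tilde\gamma\ \text{ on }\operatorname{supp}q .$$

The condition on $x_0$ holds for all routes if $\operatorname{dist}(x_0,D)\ge\operatorname{diam}D$. Since $T>0$ is arbitrary, other vehicles that start later do not affect the identification of the atmosphere.

**Theorem 2.** *Let $z$ differ from the sensors $x_1,\dots,x_m$, put $e_j=(z-x_j)/|z-x_j|$, and assume that the vectors $(1,e_j)\in\mathbb R^{n+1}$ are linearly independent. Let $\mathfrak a$, $\tilde{\mathfrak a}$ have the same $K_x$ and no horizontal wind. Assume one of the following.*

*(a) The two atmospheres are otherwise arbitrary, and $T$ is sufficiently small.*

*(b) $T$ is arbitrary and $\tilde H=H$. Both profiles vanish on $(0,y_1)$ and are bounded by $\bar v$, and $\int_0^H|v-\tilde v|e^{-y}dy$ is sufficiently small, depending on $\mathfrak a,T,y_1,\bar v,z$ and the sensors.*

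*Then there is a source $(\tilde\gamma,\tilde q)$, with $\tilde\gamma(0)=z$ and rate between $1/2$ and $3/2$, whose readings in $\tilde{\mathfrak a}$ coincide on $(0,T)$ with those of the parked source $\gamma\equiv z$, $q=dt$ in $\mathfrak a$. By lowering the smallness threshold, its speed can be made as small as desired.*

The independence condition holds for the vertices of $D$ and every $z\in D$, since the only linear relation among the $e_j$ has coefficients of one sign. Thus $x_0$ cannot be removed from Theorem 1. For $n=2$, the condition holds for any three sensors and any $z$ off the lines joining them. Four is therefore the minimal number of sensors in the physical case.

## 3. Analysis of the ground-level kernel

In Sections 3 and 4 we take $K_x=1$ and $b=0$. Section 5 explains the reduction to this case. The distances $r_j(s)=|x_j-\gamma(s)|$ stay in a compact interval $J\subset(0,\infty)$. Constants are independent of $\kappa$, $t$ and $s$.

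### 3.1. Echo of the atmosphere

The function $M(\kappa)=\int_0^\infty e^{-\kappa^2\tau}\theta(\tau)d\tau$ extends holomorphically to $\operatorname{Re}\kappa>0$. It equals $\psi(0)$, where $\psi$ is the finite-energy solution of
$$\psi''=v\psi'+\kappa^2\psi,\qquad\psi'(0)=-1,\qquad\psi'(H)=0\ \text{ if }H<\infty .$$
For $(H,v)\ne(\tilde H,\tilde v)$, we define the height of first disagreement
$$y_0=\sup\{y\le\min(H,\tilde H):\ v=\tilde v\text{ a.e. on }(0,y)\}\in(0,\infty).$$

**Lemma 1.** *Let $|v|,|\tilde v|\le\bar v$. There are $\kappa_0=\kappa_0(H,\tilde H,\bar v)$ and a function $A$ with $\|A\|:=\|e^{-\kappa_0\eta}A\|_{L^2}<\infty$ such that, for $\operatorname{Re}\kappa>\kappa_0$,*
$$M(\kappa)-\tilde M(\kappa)=\int_{2y_0}^\infty A(\eta)e^{-\kappa\eta}d\eta,\qquad\text{and}\quad2y_0\in\operatorname{supp}A. \tag{4}$$
*If $H=\tilde H$, then $\|A\|\le C\int_0^H|v-\tilde v|e^{-y}dy$.*

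*Proof.* Put $\psi_\pm=\kappa\psi\pm\psi'$, so that $\psi_\pm'=\pm(\kappa\psi_\pm+v\psi')$. We multiply the identity
$$-(\varpi\psi'\bar\psi)(y)=\int_y^H\varpi\,(|\psi'|^2+\kappa^2|\psi|^2)$$
by $\bar\kappa$ and take real parts. This gives $|\psi_+|\le|\psi_-|$, and hence
$$|\kappa\psi|,\ |\psi'|\le|\psi_-|,\qquad e^{-\bar vh}\le\Big|\frac{e^{\kappa h}\psi_-(y+h)}{\psi_-(y)}\Big|\le e^{\bar vh}. \tag{5}$$
Integrating the equation for $\psi_+$ over $(y,y+h)$, we get
$$\frac{|\psi_+(y)|}{|\psi_-(y)|}\le e^{-(2\operatorname{Re}\kappa-\bar v)h}+\frac{\bar v}{2\operatorname{Re}\kappa-\bar v}.$$
So for each fixed $y<H$ and large $\operatorname{Re}\kappa$ we have $|\psi'(y)|\ge|\psi_-(y)|/4$. In particular, $1\le|\psi_-(0)|\le4$ for $\operatorname{Re}\kappa\ge\kappa_0$. We also require $\kappa_0\ge2\bar v+1$.

The Wronskian $Z=\varpi(\psi\tilde\psi'-\psi'\tilde\psi)$ satisfies
$$Z(0)=\tilde M-M,\qquad Z'=\varpi(\tilde v-v)\psi\tilde\psi'. \tag{6}$$
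Therefore $|M-\tilde M|=|Z(y_0)|\le C|\kappa|^{-1}e^{-2y_0\operatorname{Re}\kappa}$, and the Paley–Wiener theorem gives the representation. If $H=\tilde H$, we integrate (6) over $(0,H)$ and obtain
$$|M-\tilde M|\le16|\kappa|^{-1}\int_0^H|v-\tilde v|e^{-y}dy .$$
Plancherel's theorem then bounds $\|A\|$.

Suppose that $2y_0\notin\operatorname{supp}A$. Then $|M-\tilde M|\le Ce^{-2y_2\operatorname{Re}\kappa}$ for some $y_2>y_0$ and large $\operatorname{Re}\kappa$. If $y_0=H<\tilde H$, this contradicts
$$|Z(H)|=\varpi(H)|\psi(H)\tilde\psi'(H)|\ge c|\kappa|^{-1}e^{-2H\operatorname{Re}\kappa}.$$
The case $y_0=\tilde H<H$ is symmetric.

In the remaining case we may assume $y_2<\min(H,\tilde H)$, and we follow [14]. Write $\psi=M\varphi-\chi$, where $\varphi$ and $\chi$ are the solutions with Cauchy data $(1,0)$ and $(0,1)$. They are entire of order at most $1/2$ in $\lambda=\kappa^2$, and $|\varphi(y)|\le Ce^{y\operatorname{Re}\kappa}$. For $y<y_2$, the function
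$$\varphi\tilde\chi-\tilde\varphi\chi=\tilde\varphi\psi-\varphi\tilde\psi-(M-\tilde M)\varphi\tilde\varphi$$
tends to zero as $\lambda\to\pm i\infty$. By the Phragmén–Lindelöf and Liouville theorems it vanishes identically. At $\lambda=0$ this says $\int_0^y\varpi^{-1}=\int_0^y\tilde\varpi^{-1}$. Hence $v=\tilde v$ on $(0,y_2)$, a contradiction. ∎

Let $G(\kappa,r)$ be the Laplace transform, at $\kappa^2$, of the kernel $(4\pi\tau)^{-n/2}e^{-r^2/4\tau}\theta(\tau)$. This kernel is bounded for $r\in J$. For $v=0$ and $H=\infty$ we have $\theta=(\pi\tau)^{-1/2}$. The Hankel expansion of the modified Bessel function $\mathcal K_\mu$ then gives
$$
G_0=c\Big(\frac\kappa r\Big)^{\frac{n-1}2}\mathcal K_{\frac{n-1}2}(\kappa r)=\kappa^{\frac n2-1}e^{-\kappa r}\Big(a(r)+\frac{a_1(r)}\kappa+O(|\kappa|^{-2})\Big). \tag{7}
$$
Here $a(r)$ is a positive multiple of $r^{-n/2}$, and the bracket may be differentiated in $r$.

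Since $e^{-\kappa\eta}$ is the transform of $\eta(4\pi\tau^3)^{-1/2}e^{-\eta^2/4\tau}$, formula (4) yields
$$
\begin{gathered}
(G-\tilde G)(\kappa,r)=\int_{2y_0}^\infty A(\eta)\,P\big(\kappa,\sqrt{r^2+\eta^2}\big)\,\eta\,d\eta,\\
P(\kappa,R)=c\Big(\frac\kappa R\Big)^{\frac{n+1}2}\mathcal K_{\frac{n+1}2}(\kappa R)=c_n\kappa^{\frac n2}R^{-\frac n2-1}e^{-\kappa R}\big(1+O(|\kappa R|^{-1})\big),
\end{gathered}\tag{8}
$$
with $c_n>0$. Consequently, for $\operatorname{Re}\kappa\ge\kappa_1:=\kappa_0+1$ and $r\in J$,
$$|\partial_r^m(G-\tilde G)|\le C_m\|A\|\,|\kappa|^{n/2+m}e^{-(r+\Delta(r))\operatorname{Re}\kappa}. \tag{9}$$
This applies in particular to $G-G_0$, with its own height of first disagreement.

### 3.2. Virtual sensors

Let $F$ be holomorphic for $\operatorname{Re}\kappa\ge\kappa_1$, with $|F|\le|\kappa|^me^{-d\operatorname{Re}\kappa}$. For $\tau>0$ we put
$$\mathcal L^{-1}F(\tau)=\frac1{\pi i}\int_{\operatorname{Re}\kappa=\text{const}}e^{\kappa^2\tau}F(\kappa)\,\kappa\,d\kappa .$$
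For $d>0$ this is the usual inverse Laplace transform in $\kappa^2$. We integrate along $\operatorname{Re}\kappa=d_+/(2\tau)+\tau^{-1/2}+\kappa_1$. For $\tau\le T$ and $d\ge-C\sqrt\tau$, this gives
$$|\mathcal L^{-1}F(\tau)|\le C\tau^{-1-m/2}(1+d_+/\sqrt\tau)^{|m|+1}e^{-d_+^2/4\tau}. \tag{10}$$
We introduce
$$
N(\tau,h,r)=\mathcal L^{-1}\big[\kappa^{-n/2}e^{\kappa(r-h)}G(\kappa,r)\big],\qquad
\Gamma(\tau,h)=\mathcal L^{-1}\Big[\frac{e^{-\kappa h}}\kappa\Big]=\frac{e^{-h^2/4\tau}}{\sqrt{\pi\tau}} .
$$
Both kernels solve the heat equation in $(\tau,h)$. For $h>0$, they vanish with all derivatives as $\tau\to0$.

**Lemma 2.** *Fix $L_0$, and let $0<\tau\le T$ and $r\in J$.*

*(i) Each derivative $\partial^\alpha(N-\tilde N)$ is bounded by $C\|A\|$ for $h\ge-L_0\tau$. For fixed $d>d'>0$,*
$$|\partial^\alpha(N-\tilde N)|\le Ce^{-d'^2/4\tau}\quad\text{if }h+\Delta(r)\ge d. \tag{11}$$

*(ii) We have $N=a(r)\Gamma(\tau,h)+N_1$, where*
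$$|\partial_h^l\partial_r^mN_1|\le C\tau^{-l/2}\ \text{ if }h\ge-L_0\tau,\qquad|\partial_\tau N_1|\le C\tau^{-1/2}\ \text{ if }|h|\le L_0\tau. \tag{12}$$

*(iii) If $r:[0,T]\to J$ is $L_0$-Lipschitz, then the kernel*
$$k(t,s)=N(\tau,r(s)-r(t),r(s))-a(r(t))\Gamma(\tau,0)$$
*satisfies $|k|\le C$ and $|\partial_sk|+|\partial_tk|\le C\tau^{-1/2}$.*

*Proof.* Part (i) follows from (9) and (10). By (i), it is enough to prove (ii) for $G_0$. By (7), the symbol of $N_1$ is then $e^{-\kappa h}(a_1\kappa^{-2}+O(|\kappa|^{-3}))$, and (10) gives the first bound. The contribution of $a_1$ is $a_1\operatorname{erfc}(h/2\sqrt\tau)$, whose $\tau$-derivative is $O(|h|\tau^{-3/2})$. The rest has $\tau$-derivative $O(\tau^{-1/2})$ by (10).

For (iii), put $\sigma=r(s)-r(t)$ and write
$$k=(\pi\tau)^{-1/2}\big[a(r(s))e^{-\sigma^2/4\tau}-a(r(t))\big]+N_1(\tau,\sigma,r(s)).$$
The bracket is $O(\tau)$ and Lipschitz in $(t,s)$. We apply (12) to the last term. ∎

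For $\rho\le r_j(t)$ we define the *virtual reading*
$$V_j(t,\rho)=\int_{[0,t)}N(\tau,r_j(s)-\rho,r_j(s))\,dq(s).$$
It plays the role of a sensor moved a distance $\rho$ toward the vehicle. For two routes we put $\rho_j=\min(r_j,\tilde r_j)$.

**Lemma 3.** *The function $V_j$ solves $\partial_tV_j=\partial_\rho^2V_j$ for $\rho<r_j(t)$. Two triples satisfy $m_j=\tilde m_j$ on $(0,T)$ if and only if $V_j(\cdot,0)=\tilde V_j(\cdot,0)$ there. In that case $V_j(t,\rho_j(t))=\tilde V_j(t,\rho_j(t))$ for a.e. $t$.*

*Proof.* If $\rho<r_j(t)$, then $r_j(s)-\rho$ is bounded away from zero for $s$ near $t$. So we may differentiate under the integral.

For $\rho\le0$, the function $V_j(\cdot,\rho)$ is the causal convolution of $m_j$ with the kernel whose transform is $\kappa^{-n/2}e^{\kappa\rho}$. At $\rho=0$ this is the Riemann–Liouville integral of order $n/4$, which is injective. This proves the equivalence.

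If $m_j=\tilde m_j$, then $V_j=\tilde V_j$ for $\rho\le0$. Solutions of the heat equation are analytic in space, so the equality extends to $\rho<\rho_j(t)$. Finally, $|N|\le C\tau^{-1/2}$, and $\int_{[0,t)}\tau^{-1/2}d(q+\tilde q)<\infty$ for a.e. $t$. Dominated convergence allows $\rho\uparrow\rho_j(t)$. ∎

## 4. Stability of the source and persistence of the echo

### 4.1. Control by the surrounding sensors

For $z,\tilde z$ in a compact subset of $D$, we have
$$\max_{j\ge1}\big(|x_j-z|-|x_j-\tilde z|\big)\ge c_0|z-\tilde z| \tag{13}$$
with some $c_0\in(0,1]$. Indeed, let $d_0=\operatorname{dist}(\tilde z,\partial D)$. Some vertex satisfies $(x_j-\tilde z)\cdot(z-\tilde z)\le-d_0|z-\tilde z|$, and then $|x_j-z|^2-|x_j-\tilde z|^2\ge2d_0|z-\tilde z|$.

For two sources we write
$$\ell=|\gamma-\tilde\gamma|,\quad\nu=q+\tilde q,\quad B(t)=(q-\tilde q)([0,t)),\quad\|f\|_\kappa=\int_0^Te^{-\kappa^2t}|f(t)|dt .$$
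The half-integral $If=\Gamma(\cdot,0)*f$ satisfies $I^2f=\int_0^tf$ and $\|If\|_\kappa\le\kappa^{-1}\|f\|_\kappa$.

**Lemma 4.** *Place two sources with routes in $D$ in the same atmosphere, and let $w_j(t)=(V_j-\tilde V_j)(t,\rho_j(t))$. For all large real $\kappa$,*
$$\kappa\|B\|_\kappa+\int e^{-\kappa^2s}\min(\ell(s),\kappa^{-1})\,d\nu(s)\le C\sum_{j\ge1}\|w_j\|_\kappa+Ce^{-\kappa^2T}. \tag{14}$$

*Proof.* Let $L>0$ bound both speeds, and put $U=I(q-\tilde q)$. Then $U\in L^1(0,T)$ and $B=IU$ a.e. Fix $t$ with $\int_{[0,t)}\tau^{-1/2}d\nu<\infty$. By (13), there is $j\ge1$ with $r_j(t)-\tilde r_j(t)\ge c_0\ell(t)$. For $s<t$ we abbreviate
$$\sigma=\tilde r_j(s)-\tilde r_j(t),\quad\delta=r_j(s)-\tilde r_j(s),\quad\ell=\ell(s),\quad a_t=a(\tilde r_j(t)).$$
Then $|\sigma|\le L\tau$, $|\delta|\le\ell$ and $\delta\ge c_0\ell-4L\tau$. With $k$ built from $\tilde r_j$, we have
$$
\begin{gathered}
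w_j(t)=a_tU(t)+\int_{[0,t)}k\,d(q-\tilde q)-\int_{[0,t)}E\,dq,\\
E=N(\tau,\sigma,\tilde r_j(s))-N(\tau,\sigma+\delta,r_j(s)).
\end{gathered}
$$
Integration by parts and Lemma 2(iii) bound the middle term by $C(|B|+I|B|)(t)$.

We claim that $E\ge a_tg-Ce$, where
$$g=\Gamma(\tau,0)-\Gamma(\tau,c_0\ell/4)\ge0,\qquad e=\min(1,\ell/\sqrt\tau).$$
By (12), the contribution of $N_1$ to $E$ is $O(e)$. For the contribution of $a\Gamma$ there are two cases.

- Let $\tau>c_0\ell/(8L)$. Then $\sigma$ and $\sigma+\delta$ are $O(\tau)$, and $|\partial_h\Gamma|\le C\tau^{-1/2}$ in that range. Both this contribution and $g$ are $O(\ell/\sqrt\tau)=O(e)$.
- Let $\tau\le c_0\ell/(8L)$. Then $\sigma+\delta\ge c_0\ell/4$, so
$$
\begin{aligned}
a(\tilde r_j(s))\Gamma(\tau,\sigma)&\ge a_t\Gamma(\tau,0)-C\sqrt\tau,\\
a(r_j(s))\Gamma(\tau,\sigma+\delta)&\le(a_t+C\ell)\,\Gamma(\tau,c_0\ell/4).
\end{aligned}
$$
Both $\sqrt\tau$ and $\ell\,\Gamma(\tau,c_0\ell/4)$ are $O(e)$.

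This proves the claim. It follows that
$$U(t)\ge\int_{[0,t)}g\,dq-C\mathcal R(t),\qquad\mathcal R=\sum_{j\ge1}|w_j|+|B|+I|B|+\int_{[0,t)}e\,d\nu .$$
Exchanging the two sources, with a new choice of the sensor, gives $-U(t)\ge\int_{[0,t)}g\,d\tilde q-C\mathcal R(t)$. Since $g\ge0$, we conclude that
$$|U(t)|+\int_{[0,t)}g\,d\nu\le C\mathcal R(t). \tag{15}$$

We multiply (15) by $e^{-\kappa^2t}$ and integrate over $(0,T)$, using
$$
\int_0^\infty e^{-\kappa^2\tau}g\,d\tau=\frac{1-e^{-c_0\kappa\ell/4}}\kappa\ge c\min(\ell,\kappa^{-1}),\qquad
\int_0^\infty e^{-\kappa^2\tau}e\,d\tau\le\frac C\kappa\min(\ell,\kappa^{-1}).
$$
Truncation at $T$ costs $O(e^{-\kappa^2T})$. Moreover, $\kappa\|B\|_\kappa\le\|U\|_\kappa$. For large $\kappa$, the last three terms of $\mathcal R$ are therefore absorbed by the left-hand side. ∎

### 4.2. Lower bound for the echo of a moving source

Let $Q(\kappa)=\int e^{-\kappa^2s}dq$. For every fixed $C$, as $\kappa\to+\infty$,
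$$Q(\kappa)=e^{-o(\kappa)},\qquad\frac1{Q(\kappa)}\int(\kappa^{-1}+\kappa s)\,e^{C\kappa s-\kappa^2s}dq(s)\to0. \tag{16}$$
The first statement follows from (2) and $Q(\kappa)\ge e^{-\epsilon\kappa}q([0,\epsilon/\kappa])$, with $\epsilon>0$ arbitrary. For the second, we split the integral at $s=\epsilon/\kappa$. The two parts are at most $(\kappa^{-1}+\epsilon)e^{C\epsilon}Q$ and $O(e^{-\epsilon\kappa/2})=o(Q)$.

The amplitude $A$ may oscillate and vanish to infinite order at $2y_0$. We show that the motion of the source still cannot cancel the echo.

**Lemma 5.** *Let $(H,v)\ne(\tilde H,\tilde v)$, let $r:[0,T]\to J$ be Lipschitz, and let $q$ satisfy (2). Put*
$$F(\kappa)=\int e^{-\kappa^2s}(G-\tilde G)(\kappa,r(s))\,dq(s),\qquad R_0=\sqrt{r(0)^2+4y_0^2}.$$
*Then $\limsup_{\kappa\to+\infty}\kappa^{-1}\log|F(\kappa)|\ge-R_0$.*

*Proof.* Suppose not. We may decrease $T$, since this changes $F$ by $O(e^{-c\kappa^2})$. In (8) we substitute $\zeta=\sqrt{r(0)^2+\eta^2}-R_0$. The second argument of $P$ becomes
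$$R(\zeta,s)=\sqrt{(R_0+\zeta)^2+r(s)^2-r(0)^2}=R_0+\zeta+O(s).$$
For small $T$ it is holomorphic on the disc $|\zeta|\le R_0/2$. On that disc we define
$$\Theta_\kappa(\zeta)=\frac{(R_0+\zeta)^{n/2+1}e^{\kappa(R_0+\zeta)}}{c_n\kappa^{n/2}Q(\kappa)}\int e^{-\kappa^2s}P(\kappa,R(\zeta,s))\,dq(s).$$
By (8) and (16), $\Theta_\kappa\to1$ uniformly on the disc.

Put $\zeta_1=R_0/24$ and $\alpha(\zeta)=A(\eta(\zeta))(R_0+\zeta)^{-n/2}$. Estimating the range $\zeta>\zeta_1$ as in (9), we obtain
$$\frac{e^{\kappa R_0}F(\kappa)}{c_n\kappa^{n/2}Q(\kappa)}=\int_0^{\zeta_1}\alpha(\zeta)e^{-\kappa\zeta}\Theta_\kappa(\zeta)d\zeta+O(e^{-\kappa\zeta_1}).$$
Our assumption and (16) thus give $c\in(0,\zeta_1/6)$ such that
$$\int_0^{\zeta_1}\alpha(\zeta)e^{-\kappa\zeta}\Theta_\kappa(\zeta)d\zeta=O(e^{-2c\kappa}). \tag{17}$$

By Lemma 1, $0\in\operatorname{supp}\alpha$. We normalize $\int_0^{\zeta_1}|\alpha|=1$ and put $f(\kappa)=\int_0^{\zeta_1}\alpha e^{-\kappa\zeta}d\zeta$. A finite Laplace transform that is $O(e^{-c\kappa})$ on the positive axis has a density vanishing on $(0,c)$; see [13, Appendix 2]. Hence $f(\kappa)e^{c\kappa}$ is unbounded on that axis.

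We now find real points at which $f$ dominates all its derivatives. For $\epsilon>0$ consider
$$\Psi_\epsilon(\kappa)=|f(\kappa)e^{c\kappa-\epsilon\kappa^2}|\,e^{-2c|\operatorname{Im}\kappa|},\qquad|\arg\kappa|\le\pi/6 .$$
It tends to zero at infinity and is at most one on the two boundary rays. On each half of the sector it is the modulus of a holomorphic function. Since $\max\Psi_\epsilon\to\infty$ as $\epsilon\to0$, the maximum is attained, for small $\epsilon$, at a real point $\kappa_*$. From $|f(\kappa_*)|\le1$ we get
$$\kappa_*\to\infty,\qquad\epsilon\kappa_*\le c,\qquad|f(\kappa_*)|\ge e^{-c\kappa_*}.$$

For $|w|\le\kappa_*/2$, maximality gives $|f(\kappa_*+w)|\le|f(\kappa_*)|e^{6c|w|}$. For $|w|\ge\kappa_*/2$, we have
$$|f(\kappa_*+w)|\le e^{\zeta_1|w|}\le|f(\kappa_*)|e^{(\zeta_1+2c)|w|}.$$
So $|f(\kappa_*+w)|\le|f(\kappa_*)|e^{2\zeta_1|w|}$ for all $w\in\mathbb C$. Cauchy's inequalities yield
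$$|f^{(i)}(\kappa_*)|\le(2e\zeta_1)^i|f(\kappa_*)|\le(R_0/4)^i|f(\kappa_*)|,\qquad i\ge0 .$$

Finally, we expand $\Theta_{\kappa_*}-1$ in powers of $\zeta$. Its coefficients are bounded by $(R_0/2)^{-i}\sup|\Theta_{\kappa_*}-1|$, so
$$\Big|\int_0^{\zeta_1}\alpha e^{-\kappa_*\zeta}\Theta_{\kappa_*}d\zeta-f(\kappa_*)\Big|\le2\sup|\Theta_{\kappa_*}-1|\,|f(\kappa_*)| .$$
For small $\epsilon$, the integral in (17) therefore has modulus at least $\frac12e^{-c\kappa_*}$ at $\kappa_*$. This is a contradiction. ∎

## 5. Identification from $n+2$ sensors

We now prove Theorem 1.

**Starting point, diffusivity and wind.** For general $K_x$ and $b$, put $r_j(s)=|x_j-\gamma(s)|/\sqrt{K_x}$. The Laplace transform of the kernel in (3) is
$$K_x^{-n/2}e^{b\cdot(x_j-\gamma(s))/2K_x}\,G\big(\sqrt{\kappa^2+|b|^2/4K_x},\,r_j(s)\big).$$
By (7), (9) and (16),
$$
\int_0^Te^{-\kappa^2t}m_j\,dt=(1+o(1))\,K_x^{-n/2}\kappa^{n/2-1}Q(\kappa)\,a(r_j(0))\,e^{b\cdot(x_j-\gamma(0))/2K_x}e^{-\kappa r_j(0)} .
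$$
Comparing exponential rates gives $r_j(0)=\tilde r_j(0)$. Thus the ratio $|x_j-\gamma(0)|/|x_j-\tilde\gamma(0)|$ does not depend on $j$. If the starting points differed, (13) would make this ratio larger than one at some vertex and smaller than one at another. Hence $\gamma(0)=\tilde\gamma(0)$ and $K_x=\tilde K_x$.

Comparing the prefactors then shows that $(b-\tilde b)\cdot x_j$ does not depend on $j$, so $b=\tilde b$. We multiply $q$ by $e^{|b|^2s/4K_x-b\cdot\gamma(s)/2K_x}$, do the same for $\tilde q$ with $\tilde\gamma$, and rescale $x$. This preserves (2) and reduces the problem to $K_x=1$, $b=0$, with both sets of readings multiplied by the same factors.

**Vertical profile and lid.** Suppose that $(H,v)\ne(\tilde H,\tilde v)$. Since $\Delta$ is strictly decreasing,
$$\Delta_*:=\min_{j\ge1}\Delta(r_j(0))>\Delta(r_0(0)).$$
Put $\epsilon=(\Delta_*-\Delta(r_0(0)))/7$. We decrease $T$ so that both routes stay within distance $\epsilon$ of their common starting point.

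We apply Lemma 4 with both sources placed in $\tilde{\mathfrak a}$. By Lemma 3, equality of the actual readings gives, for a.e. $t$,
$$w_j(t)=\int_{[0,t)}(\tilde N-N)(\tau,r_j(s)-\rho_j(t),r_j(s))\,dq(s).$$
For $j\ge1$, the arguments satisfy $h+\Delta(r)\ge\Delta_*-3\epsilon$. By (11), the integrand is bounded by $C\,\Gamma(\tau,\Delta_*-4\epsilon)$. Hence $\|w_j\|_\kappa\le Ce^{-\kappa(\Delta_*-4\epsilon)}$, and (14) yields
$$\|B\|_\kappa+\int e^{-\kappa^2s}\ell\,d\nu\le C\kappa\,e^{-\kappa(\Delta_*-4\epsilon)}. \tag{18}$$

We now use the remote sensor. Let $F$ be as in Lemma 5, with $r=r_0$. Since $m_0=\tilde m_0$ on $(0,T)$,
$$
\begin{aligned}
F(\kappa)={}&-\int e^{-\kappa^2s}\tilde G(\kappa,r_0(s))\,d(q-\tilde q)\\
&-\int e^{-\kappa^2s}\big[\tilde G(\kappa,r_0(s))-\tilde G(\kappa,\tilde r_0(s))\big]d\tilde q+O(e^{-\kappa^2T}).
\end{aligned}
$$
In the relevant range of $r$, both $\tilde G$ and $\partial_r\tilde G$ are $O(\kappa^Ce^{-\kappa(r_0(0)-\epsilon)})$. We integrate the first term by parts and apply (18). This gives
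$$|F(\kappa)|\le Ce^{-\kappa(r_0(0)+\Delta_*-6\epsilon)}=Ce^{-\kappa(R_0+\epsilon)},$$
which contradicts Lemma 5. Therefore $\mathfrak a=\tilde{\mathfrak a}$.

**Route and emission rate.** We return to the original $T$. The atmospheres agree, so $w_j=0$ by Lemma 3, and the left-hand side of (14) is $O(e^{-\kappa^2T})$. Letting $\kappa\to\infty$, we find that $B=0$ a.e. and $\ell=0$ $\nu$-a.e. on $[0,T)$. Since $\ell$ is continuous, the routes agree on $\operatorname{supp}q$. The two weights used to remove the wind agree there too, so the original rates are equal. This completes the proof of Theorem 1. ∎

## 6. Masking of the atmosphere by the motion of the source

We now prove Theorem 2, with $K_x=1$ after rescaling. Fix a compact interval $J\subset(0,\infty)$ containing all $r_j=|z-x_j|$ in its interior. Let $\omega$ be the supremum of $|N-\tilde N|$ and of its first derivatives over $0<\tau\le T$, $|h|\le\tau$, $r\in J$.

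In case (a), $\omega\to0$ as $T\to0$, by (11). In case (b), $\omega\le C\int|v-\tilde v|e^{-y}dy$, by Lemmas 1 and 2(i), where $y_0\ge y_1$ makes the constant uniform. So it suffices to construct the source when $\omega$ is small. The constants below do not depend on $\tilde{\mathfrak a}$, $\Lambda$ or $\epsilon$, and they are uniform for bounded $T$.

**Trial space.** For $\Lambda\ge1$ and small $\epsilon\in(0,1)$, let $\mathbb U$ consist of the Lipschitz pairs $(\xi,U):[0,T]\to\mathbb R^n\times\mathbb R$ that vanish at zero and satisfy
$$|(\xi',U')(t)|\le\epsilon e^{\Lambda(t-T)}\quad\text{a.e.}$$
This set is convex and compact in the uniform norm. We put
$$\tilde\gamma=z+\xi,\qquad\tilde q=(1+f)\,dt,\qquad f=IU' .$$
Then $If=U$ and $|f|\le C\epsilon\le1/2$. Let $\delta_j=|z+\xi-x_j|-r_j$, so that $\delta_j'=e_j\cdot\xi'+O(\epsilon^2)$.

**Matching condition.** For $\rho<r_j$, the virtual reading of the parked source is $W_j(t,r_j-\rho)$, where
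$$W_j(t,h)=\mathcal L^{-1}\big[\kappa^{-2-n/2}e^{\kappa(r_j-h)}G(\kappa,r_j)\big](t).$$
This formula continues the reading to all real $h$ as a solution of the heat equation. It satisfies $\partial_tW_j=N(t,h,r_j)$, and $|W_j|\le C\sqrt t$ for $h\ge-t$. We will solve
$$\Phi_j(t):=\tilde V_j(t,r_j+\delta_j(t))-W_j(t,-\delta_j(t))=0,\qquad j=1,\dots,m. \tag{19}$$

Suppose that (19) holds. Then $\tilde V_j(t,\rho)-W_j(t,r_j-\rho)$ solves the heat equation for $\rho<r_j+\delta_j(t)$ and is bounded by $C\sqrt t$. It is continuous up to the lateral boundary, where it vanishes. By the maximum principle it is zero. Taking $\rho=0$ and using Lemma 3, we get $m_j=\tilde m_j$.

**Boundedness of the remainder.** We claim that $\Phi_j=a(r_j)(U-e_j\cdot\xi)+\mathcal E_j$, where $\mathcal E_j$ is Lipschitz, $\mathcal E_j(0)=0$, and
$$|\mathcal E_j'|\le C\big(I|(\xi',U')|+\epsilon^2+\omega\big). \tag{20}$$
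We drop the index $j$ and evaluate the kernels at $(\tau,\delta(s)-\delta(t),r+\delta(s))$. Then
$$
\Phi=\underbrace{\int_0^t(\tilde N-N)(1+f)\,ds}_{T_1}+\underbrace{\int_0^tNf\,ds}_{T_2}+\underbrace{\int_0^tN\,ds-W(t,-\delta(t))}_{T_3}.
$$

The definition of $\omega$ gives $|T_1'|\le C\omega$.

By Lemma 2(iii), $T_2=a(r+\delta(t))U(t)+\int_0^tkf\,ds$. The derivative of the integral is at most $C(|f|+I|f|)\le CI|U'|$ in modulus. Hence
$$T_2'=a(r)U'+O(I|U'|+\epsilon^2).$$

To differentiate $T_3$, we use $\tau$ as the variable of integration. The boundary term $N(t,-\delta(t),r)$ cancels $\partial_tW$, and we are left with
$$T_3'=\int_0^t(\partial_hN+\partial_rN)\,\delta'(s)\,ds+\delta'(t)\Big[\partial_hW(t,-\delta(t))-\int_0^t\partial_hN\,ds\Big].$$
For $|h|\le\tau$, Lemma 2(ii) gives
$$|\partial_hN|+|\partial_rN|+|\partial_h\partial_rN|+\tau|\partial_h^2N|\le C\tau^{-1/2}.$$
So the first integral is $O(I|\delta'|)$. Since $|\delta(s)-\delta(t)|\le\epsilon\tau$ and $|\partial_h^2W|\le Ct^{-1/2}$, the bracket differs by $O(\epsilon)$ from
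$$\partial_hW(t,0)-\int_0^t\partial_hN(\tau,0,r)\,d\tau .$$
This expression has zero $t$-derivative. By (7), (9) and (10), it tends to $-a(r)$ as $t\to0$. Therefore $T_3'=-a(r)\delta'+O(I|\delta'|+\epsilon^2)$, which proves (20).

**Fixed point.** By the independence assumption, the linear map $(\xi,U)\mapsto\big(a(r_j)(U-e_j\cdot\xi)\big)_j$ from $\mathbb R^{n+1}$ to $\mathbb R^m$ has a right inverse $S$. Every fixed point of $\mathcal T(\xi,U)=-S\mathcal E$ solves (19). By (20),
$$|\mathcal T(\xi,U)'(t)|\le C\big(\Lambda^{-1/2}\epsilon e^{\Lambda(t-T)}+\epsilon^2+\omega\big).$$
We choose $\Lambda$ with $C\Lambda^{-1/2}\le1/2$, and then any sufficiently small $\epsilon$ with $C\epsilon\le e^{-\Lambda T}/4$. If $C\omega\le\epsilon e^{-\Lambda T}/4$, then $\mathcal T$ maps $\mathbb U$ into itself.

If a sequence converges uniformly in $\mathbb U$, its derivatives converge weakly-$*$ in $L^\infty$. The corresponding functions $f$ then converge pointwise and boundedly. By dominated convergence, the images under $\mathcal T$ converge pointwise, and hence uniformly, since they lie in $\mathbb U$. Thus $\mathcal T$ is continuous, and Schauder's theorem provides a fixed point. The resulting route has speed at most $\epsilon$. This completes the proof of Theorem 2. ∎

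## 7. Conclusions

We determined how many ground sensors identify a layered atmosphere together with an untracked moving source. Three sensors around the route and one remote sensor determine the whole model (1). With only three sensors, there are wrong inversion profiles that satisfy the equation and match the data exactly. For the calibration proposed in [1], this means that if the route and the rate are also fitted, no loss built from the equation residual and the misfit at three sensors can bound the error in the profile. With the fourth sensor, zero loss implies the correct model.

The analysis assumes clean air at the start, the start-up condition (2), fixed sensors, and a time-independent atmosphere with a calm surface layer. Theorem 1 concerns exact data, and we do not claim a stability estimate for the profile. Since the echo used in the proof is exponentially small, we expect practical reconstructions to need regularization. Quantitative stability, wind shear, and sensors carried by a second vehicle are left for future work.
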